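# Can Greedy Search Discover Clusters of Arbitrary Shapes? A Best-Core Assignment Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

'Cluster-as-Distribution' (CaD) clustering selects a core inside each cluster and sends every point to the core with the most similar kernel mean embedding. It is credited with finding clusters of arbitrary shapes, and its failures are attributed to poor cores. We ask what it can find when an oracle supplies the best possible cores. We show that a kernel can recover every pair of shapes exactly when it obeys a strict form of Frostman's maximum principle. We then prove that no continuous kernel does so in dimension two or more, whether or not it is symmetric, positive definite or translation invariant. The failure occurs for two connected clusters and affects a positive fraction of the points. It persists when the kernel adapts continuously to the data, as the Voronoi Isolation Kernel does. The proof rests on an area bound for the paths of arbitrary planar martingales. Finally, we determine the gap between clusters that restores recovery. For the Gaussian kernel, we locate the critical squared gap-to-bandwidth ratio within an absolute additive constant, for every dimension and every number of clusters.

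## 1 Introduction

CaD methods such as KBC, IDKC and psKC [2, 3, 4] work in two stages. They first extract a core $G_j$ from each cluster $C_j$. They then assign each point greedily to the core with the largest average kernel value at that point.

Zhang, Ting and Chawla [1] analyze the second stage with the cores held fixed. They bound the distance between the embeddings of a core and of its cluster. They also show that, when this distance is below half of a score margin, the cores give the same labels as the true embeddings. They offer this as the reason why CaD clustering handles arbitrary shapes, sizes and densities.

That analysis does not say whether cores that separate the clusters exist. The true embeddings may mislabel points that other cores would label correctly. We therefore ask two questions. (i) Is there a kernel for which all disjoint shapes can be recovered from *some* cores? (ii) If not, how far apart must the shapes be?

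Our contributions are:

1. **A characterization of recovery.** All pairs of shapes are recoverable if and only if the kernel obeys the strict maximum principle (Theorem 1).
2. **A dimension bound for the maximum principle.** A continuous kernel that peaks on the diagonal can obey even the weak principle only on a space of dimension at most one (Theorem 2).
3. **An impossibility theorem for greedy assignment.** In dimension at least two, every continuous rule for adapting such a kernel to the data fails on a dense set of two-cluster distributions, for all cores (Theorem 3).
4. **A sharp gap for label recovery.** One constant of a translation-invariant kernel decides whether all separated shapes are recoverable (Theorem 4). For the Gaussian kernel with bandwidth $\sigma$ in high dimension $d$, the critical gap is about $1.285\,\sigma\sqrt d$ (Theorem 5).

Appendix A lists the notation, and Appendix B contains the proofs.

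## 2 Related Work and Preliminaries

### 2.1 'Cluster-as-Distribution' Clustering

The CaD assignment is a kernel mean classifier [6] trained on the cores. Balcan, Blum and Srebro [7] study similarities that separate classes after reweighting, but their weights need not have the same total in each class. Vankadara et al. [8] prove that kernel $k$-means can miss well-separated mixture components. Their result concerns one objective, whereas ours covers every way of choosing cores.

A *kernel* on a metric space $\mathcal X$ is any continuous function $\kappa:\mathcal X\times\mathcal X\to\mathbb R$. Its distributional kernel is
$$K(\alpha,\nu)=\iint\kappa(x,y)\,\alpha(dx)\,\nu(dy),$$
and a point in either argument stands for its Dirac measure. We write $\mathrm{Pr}(S)$ for the probability measures on $S$, and put $m(\alpha,S)=\max_{y\in S}K(\alpha,y)$.

**Definition 1.** *Shapes* are disjoint nonempty compact sets $S_1,\dots,S_k$.

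- They are *recoverable* if there are $\nu_j\in\mathrm{Pr}(S_j)$ with $K(x,\nu_j)>K(x,\nu_l)$ for all $l\ne j$ and $x\in S_j$.
- They are *obstructed* if there is $\gamma>0$ such that, for all $\nu_j\in\mathrm{Pr}(S_j)$, some $j$, $l$ and $x\in S_j$ satisfy $K(x,\nu_l)\ge K(x,\nu_j)+\gamma$.

We call $\kappa$ *peaked* if $\kappa(x,x)>\kappa(x,y)$ whenever $y\neq x$. A kernel that is not peaked already fails on two singletons.

**Lemma 1 (From shapes to samples).** *Let $\mathcal P$ have support $S_1\cup\dots\cup S_k$, and let $C_j$ be the part of an i.i.d. sample of size $n$ that lies in $S_j$.*

*(a) If the shapes are recoverable, then almost surely, for all large $n$, some unweighted cores $G_j\subseteq C_j$ recover every label.*

*(b) If they are obstructed, there is $c>0$ such that almost surely, for all large $n$, every choice of nonempty cores $G_j\subseteq C_j$ mislabels at least $cn$ points.*

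### 2.2 Potential Theory

**Definition 2 (Maximum principle [9, 10]).** A kernel obeys the *weak maximum principle* if $K(\alpha,y)\le m(\alpha,\operatorname{supp}\alpha)$ for every finitely supported probability measure $\alpha$ and every $y$. It obeys the *strict maximum principle* if this inequality holds strictly for every compactly supported probability measure $\alpha$ and every $y\notin\operatorname{supp}\alpha$.

The duality between maximum principles and the sweeping of measures is classical [11], and it underlies Theorem 1 and Lemma 3. The idea that such a principle conceals a Markov generator appears for matrices in [12], and for convolution kernels in the work of Beurling and Deny reported in [13]. Meckes [14] records a related contrast between the line and higher dimensions for the kernel $e^{-\mathrm{dist}(x,y)}$. We know of no published dimension bound for general continuous kernels.

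We use the following standard tools.

- **Minimax [15].** For compact $S$ and continuous $g:S\to\mathbb R$,
$$\max_{\nu\in\mathrm{Pr}(S)}\min_{x\in S}\big[K(x,\nu)-g(x)\big]=\min_{\alpha\in\mathrm{Pr}(S)}\Big[m(\alpha,S)-\int g\,d\alpha\Big].\tag{1}$$
- **Fixed points [16].** Consider a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself. If it has closed graph and nonempty convex values, it has a fixed point.
- **Littlewood–Paley inequality [17, Theorem 6.1.2].** Let $\Psi\in C_c^\infty(\mathbb R^2)$ have integral zero, and put $\Psi_r=r^{-2}\Psi(\cdot/r)$. For $a\in L^1$ and $\lambda>0$,
$$\operatorname{area}\Big\{\Big(\sum_j|\Psi_{2^{-j}}*a|^2\Big)^{1/2}>\lambda\Big\}\le C_\Psi\|a\|_1/\lambda.\tag{2}$$
Mollification and Fatou's lemma extend (2) to finite signed measures, with the total variation norm.
- **Stable values [18, Chapter VI].** Let a compact metric space $\mathcal X$ have topological dimension at least two. Then there are a continuous $f:\mathcal X\to\mathbb R^2$ and a point $v$ such that every continuous map uniformly close enough to $f$ takes the value $v$.

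## 3 Modeling of Recovery as a Maximum Principle

A core must defend its own shape without invading the others. The next lemma separates these coupled requirements.

**Lemma 2 (Certificates).**

*(a) Suppose that $m(\alpha,S_j)>\sum_{l\ne j}m(\alpha,S_l)$ for all $j$ and all $\alpha\in\mathrm{Pr}(S_j)$. Then there are $\nu_j\in\mathrm{Pr}(S_j)$ with $K(x,\nu_j)>\sum_{l\ne j}K(x,\nu_l)$ for all $j$ and $x\in S_j$.*

*(b) If some $\alpha\in\mathrm{Pr}(S_1)$ satisfies $m(\alpha,S_1)<\min_{y\in S_2}K(\alpha,y)$, the shapes are obstructed.*

**Theorem 1 (Recovery of two shapes).** *Every pair of shapes in $\mathcal X$ is recoverable if and only if $\kappa$ obeys the strict maximum principle.*

On the line, the Laplace kernel $e^{-|x-y|/\sigma}$ qualifies at every bandwidth. Indeed, $K(\alpha,\cdot)$ is positive, strictly convex off $\operatorname{supp}\alpha$, and tends to zero at infinity. So any two shapes on the line are recoverable, however finely they interleave. A third cluster destroys this property.

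**Proposition 1.** *Let $\kappa$ be a peaked kernel on $[0,1]^d$, with $d\ge1$, and let $k\ge3$ and $\varepsilon\in(0,1)$. There is a distribution on $k$ shapes for which no cores correctly label more than $1/(k-1)+\varepsilon$ of the mass.*

The remaining case is that of two clusters in dimension at least two.

## 4 From the Maximum Principle to Topological Dimension

The weak principle provides neither a Dirichlet form nor a Green function. For example, $(1-|x-y|)_+$ obeys it on the line by convexity. Yet this kernel violates the inequality $\kappa(x,z)\kappa(y,y)\ge\kappa(x,y)\kappa(y,z)$, which Green functions satisfy. What the principle does provide is a family of Markov chains, possibly non-reversible, that hit nearby points.

### 4.1 The Hidden Markov Chain

For a peaked kernel on a compact space, put $h(z,x)=\kappa(z,z)-\kappa(z,x)$ and
$$q(t,r)=\frac{2\max\{h(z,x):\mathrm{dist}(z,x)\le t\}}{\min\{h(z,x):\mathrm{dist}(z,x)\ge r\}},$$
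where $\min\emptyset=\infty$. For each $r>0$, we have $q(t,r)\to0$ as $t\to0$.

**Lemma 3.** *Suppose this kernel obeys the weak maximum principle. Every finite $V\subseteq\mathcal X$ with $|V|\ge2$ carries an irreducible Markov chain such that, for all $x,z\in V$ and $r>0$,*
$$\mathbb P_x(\text{the chain reaches distance}\ge r\text{ from }z\text{ before visiting }z)\le q(\mathrm{dist}(x,z),r).$$

The bound does not depend on $V$.

### 4.2 The Area of a Planar Martingale

Lévy's classical theorem says that a planar Brownian path has zero area. Angel, Holmes and Ramírez [19] bound the expected range of a class of self-interacting lattice walks by $O(n/\sqrt{\ln\ln n})$. We need a bound with no assumption of ellipticity, bounded jumps or lattice structure.

**Lemma 4.** *Let $(M_t)_{t=0,1,\dots}$ be an $\mathbb R^2$-valued martingale with $\sup_t\mathbb E|M_t-M_0|^2\le1$. For $0<\varepsilon\le2^{-17}$ and an absolute constant $C$,*
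$$\mathbb E\operatorname{area}\Big(\bigcup_tB(M_t,\varepsilon)\Big)\le C\,\frac{\ln\ln(1/\varepsilon)}{\sqrt{\ln(1/\varepsilon)}}.$$

### 4.3 The Dimension Bound

Harmonic coordinates turn the chains of Lemma 3 into planar martingales. On a two-dimensional space these martingales would fill a region of positive area, which Lemma 4 forbids.

**Theorem 2.** *If a compact metric space carries a peaked kernel that obeys the weak maximum principle, then its topological dimension is at most one.*

The Laplace kernel on an interval shows that the bound is attained.

## 5 Impossibility for Data-Dependent Kernels

Adaptive kernels are left outside the theory of [1], and one might hope that they escape Theorem 2. A *kernel rule* assigns a peaked kernel $\kappa_{\mathcal P}$ on $[0,1]^d$ to each distribution $\mathcal P$ on $[0,1]^d$ that has a density. We require only that $\mathcal P\mapsto\kappa_{\mathcal P}$ be continuous from total variation to the uniform norm.

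**Theorem 3 (Impossibility).** *Let $d\ge2$ and fix a kernel rule. For every $\mathcal P_0$ with a density and every $\varepsilon\in(0,1)$, there is a distribution $\mathcal P$ with a density such that:*

1. *$\mathcal P$ is within $\varepsilon$ of $\mathcal P_0$ in total variation;*
2. *its support has exactly two connected components $S_1,S_2$;*
3. *these shapes are obstructed for $\kappa_{\mathcal P}$.*

By Lemma 1, all cores then mislabel a positive fraction of a large sample. For a fixed kernel, the obstruction depends only on the shapes. It therefore holds for all cluster weights and densities with these supports.

The Voronoi Isolation Kernel [5] is the probability that $x$ and $y$ have the same nearest neighbor among $\psi$ independent points drawn from $\mathcal P$.

**Proposition 2.** *For $d\ge2$ and each fixed $\psi\ge2$, the Voronoi Isolation Kernel is a kernel rule.*

## 6 Label Recovery

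Recovery returns when the shapes are *$\Delta$-separated*, meaning that points of different shapes are at distance at least $\Delta>0$. Let $\kappa(x,y)=g(x-y)$ on $\mathbb R^d$, where $g\ge0$ is continuous, $g(0)>0$, and $g$ vanishes at infinity. Define
$$\rho(\Delta)=\sup_\alpha\frac{K(\alpha,0)}{m(\alpha,\operatorname{supp}\alpha)},$$
where $\alpha$ ranges over compactly supported probability measures on $\{|x|\ge\Delta\}$. The denominator is at least $K(\alpha,\alpha)>0$.

**Theorem 4 (Recovery under a gap).** *If $(k-1)\rho(\Delta)<1$, then any $k$ shapes that are $\Delta$-separated are recoverable. If $(k-1)\rho(\Delta)>1$, then some such shapes are obstructed.*

Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, and put $L(u)=\ln\mathbb E e^{u\theta_1}$. Let $u_\star(d,k)$ be the unique positive solution of
$$L(u)=u/2+\ln(k-1).$$

**Theorem 5 (Critical Gaussian gap).** *Let $\kappa(x,y)=\exp(-|x-y|^2/2\sigma^2)$, $d\ge1$ and $k\ge2$.*

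*(a) If $\Delta^2/\sigma^2<u_\star$, some $k$ shapes that are $\Delta$-separated are obstructed.*

*(b) If $\Delta^2/\sigma^2\ge u_\star+28$, any $k$ shapes that are $\Delta$-separated are recoverable.*

*(c) For fixed $d$ and $k\to\infty$, $u_\star=2\ln k+(d-1)\ln\ln k+O_d(1)$. For fixed $k$ and $d\to\infty$, $u_\star/d\to s/(1-s^2)\approx1.652$, where $s\approx0.7422$ is the root in $(0,1)$ of $s(2s-1)+(1-s^2)\ln(1-s^2)=0$.*

The threshold does not depend on the diameters, densities or sample sizes of the clusters.

## 7 Discussion

**Comparison with faithful cores.** No gap suffices for the true Gaussian embeddings, which are the benchmark in [1]. Let $S_2$ be a point, and let $\mathcal P_1$ be uniform on a ball $S_1$ at distance $\Delta$ from it. Then $K(x,\mathcal P_1)\le(2\pi\sigma^2)^{d/2}/\operatorname{vol}(S_1)$. For a large ball this is below $e^{-\Delta^2/2\sigma^2}$, so the side facing $S_2$ is mislabeled. The cores in Theorem 5(b) must therefore sometimes be biased.

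**Comparison with kernel $k$-means.** Kernel $k$-means assigns points by distance between embeddings, while CaD uses their inner product. For the Gaussian kernel, the embeddings of $\mathrm{Pr}(S_1)$ and $\mathrm{Pr}(S_2)$ are disjoint compact convex sets. The bisector of a closest pair separates them, as in the geometric description of support vector machines [20]. With the best cores, the distance rule thus recovers any two shapes at any bandwidth. For $d\ge2$, no continuous kernel gives the inner-product rule this property.

## 8 Conclusions

In dimension two or more, better cores cannot make greedy CaD assignment recover arbitrary shapes. Neither can a different continuous kernel or a continuous adaptation to the data. A sufficient gap relative to the bandwidth does restore recovery, and Theorems 4 and 5 determine how large it must be.

## References

[1] K. Zhang, K. M. Ting, S. Chawla. Why does greedy search produce optimal clustering outcomes? A fixed-core assignment theory. arXiv:2607.24237, 2026.

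[2] H. Zhang, K. M. Ting, Y. Zhu. Kernel-bounded clustering: Achieving the objective of spectral clustering without eigendecomposition. *Artificial Intelligence* 350, 2026.

[3] Y. Zhu, K. M. Ting. Kernel-based clustering via isolation distributional kernel. *Information Systems* 117, 2023.

[4] K. M. Ting, J. R. Wells, Y. Zhu. Point-set kernel clustering. *IEEE TKDE* 35, 2023.

[5] X. Qin, K. M. Ting, Y. Zhu, V. C. S. Lee. Nearest-neighbour-induced isolation similarity and its impact on density-based clustering. *AAAI*, 2019.

[6] B. van Rooyen, A. K. Menon, R. C. Williamson. Sparse robust classification via the kernel mean. arXiv:1506.01520.

[7] M.-F. Balcan, A. Blum, N. Srebro. A theory of learning with similarity functions. *Machine Learning* 72, 2008.

[8] L. C. Vankadara, S. Bordt, U. von Luxburg, D. Ghoshdastidar. Recovery guarantees for kernel-based clustering under non-parametric mixture models. arXiv:2110.09476, 2021.

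[9] O. Frostman. *Potentiel d'équilibre et capacité des ensembles*. Thesis, Lund, 1935.

[10] B. Fuglede. On the theory of potentials in locally compact spaces. *Acta Math.* 103, 1960.

[11] G. Choquet, J. Deny. Modèles finis en théorie du potentiel. *J. Analyse Math.* 5, 1956/57.

[12] J.-S. Pang, R. Chandrasekaran. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. *Math. Programming Study* 25, 1985.

[13] J.-P. Kahane. Quotients de fonctions définies-négatives. *Séminaire Bourbaki*, 1966/67.

[14] M. W. Meckes. Positive definite metric spaces. arXiv:1012.5863.

[15] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

[16] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. AMS* 3, 1952.

[17] L. Grafakos. *Classical Fourier Analysis*, 3rd ed. Springer, 2014.

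[18] W. Hurewicz, H. Wallman. *Dimension Theory*. Princeton, 1941.

[19] O. Angel, M. Holmes, A. Ramírez. Balanced excited random walk in two dimensions. arXiv:2110.15889, 2021.

[20] K. P. Bennett, E. J. Bredensteiner. Duality and geometry in SVM classifiers. *ICML*, 2000.

[21] G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge, 1944.

## Appendix A: Notations

| Notation | Description |
|---|---|
| $\kappa$, $K$ | Point kernel and distributional kernel |
| $S_j$, $C_j$, $G_j$ | Shape, its sample points, and its core |
| $\nu_j$ | Probability measure representing a core |
| $m(\alpha,S)$ | Maximum of $K(\alpha,\cdot)$ on $S$ |
| $q(t,r)$ | Escape bound of Lemma 3 |
| $\Delta$, $\rho(\Delta)$ | Gap between shapes and the associated kernel constant |

## Appendix B: Proofs

Spaces of probability measures carry the weak topology. On compact sets, weak convergence of $\nu$ implies uniform convergence of $K(\cdot,\nu)$ and $K(\nu,\cdot)$, because $\kappa$ is uniformly continuous there.

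### B.1 Proof of Lemma 1

(a) By compactness, the inequalities in Definition 1 hold with a positive margin. They therefore survive small weak perturbations of the $\nu_j$. Almost surely, every nonempty relatively open subset of $S_j$ receives infinitely many sample points, counted with multiplicity. Hence uniform measures on finite subsamples are dense in $\mathrm{Pr}(S_j)$. Choose such a subsample close to each $\nu_j$.

(b) By uniform continuity there is $r>0$, independent of the cores, such that all points of $S_j$ within $2r$ of the point $x$ in Definition 1 are mislabeled. Cover each shape by finitely many relatively open balls of radius $r$. Each ball has mass at least $2c$ for some $c>0$, so almost surely each eventually holds at least $cn$ sample points. For every choice of cores, one of these balls is entirely mislabeled. ∎

### B.2 Proof of Lemma 2

(a) By compactness, the hypothesis holds with a uniform margin $\gamma>0$. Given $\nu=(\nu_1,\dots,\nu_k)$, define
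$$R_j(\nu)=\Big\{\nu'\in\mathrm{Pr}(S_j):K(x,\nu')\ge\gamma+\sum_{l\ne j}K(x,\nu_l)\ \text{ for all }x\in S_j\Big\}.$$
Apply (1) with $g=\sum_{l\neq j}K(\cdot,\nu_l)$. Since $K(\alpha,\nu_l)\le m(\alpha,S_l)$, the set $R_j(\nu)$ is nonempty. The correspondence $\nu\mapsto\prod_jR_j(\nu)$ has convex values and closed graph. Any of its fixed points gives the required measures.

(b) For all $\nu_1,\nu_2$,
$$\int\big[K(x,\nu_2)-K(x,\nu_1)\big]\alpha(dx)\ge\min_{y\in S_2}K(\alpha,y)-m(\alpha,S_1)=:\gamma>0.$$
So the integrand is at least $\gamma$ somewhere on $S_1$. ∎

### B.3 Proof of Theorem 1

The strict principle gives the hypothesis of Lemma 2(a) for any two shapes, so they are recoverable.

Conversely, let $y\notin S_1:=\operatorname{supp}\alpha$ and put $S_2=\{y\}$. Recoverability gives $\nu_1$ with $K(x,\nu_1)>\kappa(x,y)$ on $S_1$. Integrating against $\alpha$ gives $m(\alpha,S_1)\ge K(\alpha,\nu_1)>K(\alpha,y)$. ∎

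### B.4 Proof of Proposition 1

Choose distinct interior points $a_2,\dots,a_k$, and put $c=\min_{l\ne l'}[\kappa(a_l,a_l)-\kappa(a_l,a_{l'})]>0$. Choose disjoint balls $B_l$ about $a_l$ so small that $|\kappa-\kappa(a_l,a_{l'})|<c/4$ on every $B_l\times B_{l'}$.

Place two disjoint closed balls $T_l,S_l$ in $B_l$, and let $S_1=\bigcup_lT_l$. Give each $T_l$ mass $(1-\varepsilon)/(k-1)$, and spread the remaining mass over $S_2,\dots,S_k$.

For any $\nu_1$, at most one $l$ has $\nu_1(T_l)>1/2$. For every other $l$ and every $x\in T_l$,
$$K(x,\nu_1)<\kappa(a_l,a_l)-c/4<K(x,\nu_l).$$
Thus all but at most one of the $T_l$ are entirely mislabeled. ∎

### B.5 Proof of Lemma 3

Let $b>0$ be the minimum of $h(z,x)$ over distinct $z,x\in V$. On $V$, define $\kappa'(z,x)=\kappa(z,x)+b\mathbf 1\{z=x\}$, with corresponding $K'$ and $h'$. Then $h\le h'\le2h$.

Fix $y\in V$ and put $S=V\setminus\{y\}$. For every $\alpha\in\mathrm{Pr}(S)$,
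$$K'(\alpha,y)=K(\alpha,y)\le m(\alpha,\operatorname{supp}\alpha)<\max_{x\in S}K'(\alpha,x).$$
Applying (1) to $\kappa'$ with $g=\kappa'(\cdot,y)$ gives $p(y,\cdot)\in\mathrm{Pr}(S)$ such that
$$\sum_xp(y,x)\kappa'(z,x)>\kappa'(z,y)\qquad\text{for all }z\ne y.$$
These inequalities are strict, so we may perturb $p(y,\cdot)$ to be positive on $S$. The chain $Y$ with transition matrix $p$ is then irreducible.

For each $z$, the process $h'(z,Y_t)$, stopped on visiting $z$, is a nonnegative supermartingale. It starts at a value of at most $2h(z,x)$. At distance at least $r$ from $z$, its value is at least the denominator of $q(\cdot,r)$. The maximal inequality for nonnegative supermartingales gives the claim. ∎

### B.6 Proof of Lemma 4

By monotone convergence, it suffices to treat a finite horizon $T$. Put $\xi_t=M_{t+1}-M_t$, so that $\mathbb E\sum_{t<T}|\xi_t|^2\le1$. Fix $\chi\in C_c^\infty(\mathbb R^2;\mathbb R^2)$ with $\chi(x)=x$ on the unit disc. For $r>0$ and $z\in\mathbb R^2$, define the martingale
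$$N^r_t(z)=\frac1r\sum_{s<t}D\chi\Big(\frac{M_s-z}{r}\Big)\xi_s.$$
Let $\Lambda$ be the product of $\mathbb P$ with Lebesgue measure in $z$. Below, $C$ denotes absolute constants.

*Step 1: an $L^2$ bound.* Orthogonality of increments and a change of variables give
$$\int|N_T^r|^2\,d\Lambda\le\|D\chi\|_2^2\ \mathbb E\sum_{t<T}|\xi_t|^2\le C.\tag{3}$$

*Step 2: a weak $L^1$ bound across scales.* For $i,l\in\{1,2\}$, define the random signed measure
$$a_{il}=\sum_{t<T}\xi_t^i\xi_t^l\int_0^1(1-u)\,\delta_{M_t+u\xi_t}\,du.$$
Its expected total variation is at most one. Taylor's formula, summed over $t$, gives
$$N_T^r(z)=\chi\Big(\frac{M_T-z}{r}\Big)-\chi\Big(\frac{M_0-z}{r}\Big)-\sum_{i,l}\int\frac1{r^2}(\partial_i\partial_l\chi)\Big(\frac{x-z}{r}\Big)\,a_{il}(dx).\tag{4}$$

Let $J\ge8$ be the largest integer with $2^{-2J-1}\ge\varepsilon$. Put $\mathcal R=\{2^{-j}:J<j\le2J\}$ and
$$Q=\Big(\frac1J\sum_{r\in\mathcal R}|N_T^r|^2\Big)^{1/2}.$$
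The first two terms of (4) have $L^1(dz)$ norm at most $Cr^2$, and $\sum_{r\in\mathcal R}r^2\le1$. So Markov's inequality controls their contribution. Each component of $\partial_i\partial_l\chi$ has integral zero, so (2) applies pathwise to the last term. Taking expectations gives $\Lambda\{\sqrt J\,Q>\lambda\}\le C/\lambda$. Together with (3), this yields
$$\Lambda\{Q>\lambda\}\le C\min\Big\{\frac1{\lambda\sqrt J},\ \frac1{\lambda^2}\Big\}.$$

*Step 3: a good scale.* Put $p=1+1/\ln J\in(1,3/2)$. Splitting the tail integral at $\lambda=\sqrt J$ gives
$$\int Q^p\,d\Lambda\le CJ^{(p-2)/2}\Big(\frac1{p-1}+\frac1{2-p}\Big)\le\frac{C\ln J}{\sqrt J}.$$
Since $J^{-1}\sum_r|N_T^r|^p\le Q^p$, some deterministic $r\in\mathcal R$ satisfies $\int|N_T^r|^p\,d\Lambda\le C\ln J/\sqrt J$. Note that $\varepsilon\le r/2$.

*Step 4: a visit forces an oscillation.* Suppose that $|M_s-z|\le r/2$ for some $s\le T$, and that $|M_T-z|\ge r$. Let $t$ be the first time after $s$ with $|M_t-z|\ge r$. Since $D\chi$ is the identity on the unit disc,
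$$|N^r_t(z)-N^r_s(z)|=|M_t-M_s|/r\ge1/2.$$
Hence $\max_t|N_t^r(z)|\ge1/4$. Doob's inequality now gives
$$\mathbb P\Big(\min_{s\le T}|M_s-z|\le\varepsilon\Big)\le\mathbb P(|M_T-z|<r)+4^p\,\mathbb E|N_T^r(z)|^p.$$
Integrating over $z$ bounds the expected area by $\pi4^{-J}+C\ln J/\sqrt J$. Since $J$ is comparable to $\ln(1/\varepsilon)$, the lemma follows. ∎

### B.7 Proof of Theorem 2

We show that every continuous $f:\mathcal X\to\mathbb R^2$ is a uniform limit of continuous maps $F$ whose images have zero area. Such an $F$ has arbitrarily small translates that omit any prescribed value. So no $f$ has a stable value, and the theorem follows.

We may assume that $\mathcal X$ is infinite and $|f|\le1/2$. Fix $\eta>0$.

*Step 1: harmonic coordinates.* Choose $r>0$ such that $|f(x)-f(x')|\le\eta$ whenever $\mathrm{dist}(x,x')\le2r$. Choose $t\in(0,r)$ with $q(t,r)\le\eta$, and a finite $t$-net $N$ with at least two points. Let $N\subseteq V_1\subseteq V_2\subseteq\cdots$ be finite sets with dense union. For the chain $Y$ of Lemma 3 on $V_n$, let $\tau\ge0$ be the first time in $N$, and set
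$$F_n(x)=\mathbb E_xf(Y_\tau),\qquad x\in V_n.$$
Take $z\in N$ within $t$ of $x$. With probability at least $1-\eta$, the chain stays within $r$ of $z$ until it visits $z$. In that case $\mathrm{dist}(Y_\tau,x)\le2r$. Hence $|F_n-f|\le2\eta$ on $V_n$.

*Step 2: a continuous limit.* Let $r_0$ be the least distance between distinct points of $N$. Fix $s>0$ and $x,z\in V_n$ with $\mathrm{dist}(x,z)\le s$.

If $\mathrm{dist}(z,N)\ge s$, the chain from $x$ visits $z$ before $N$, except with probability at most $q(\mathrm{dist}(x,z),s)$. By the strong Markov property, this number also bounds $|F_n(x)-F_n(z)|$.

Otherwise $x$ and $z$ are both within $2s$ of some $v\in N$. From either point, $Y_\tau=v$ except with probability at most $q(2s,r_0)$. So in both cases
$$|F_n(x)-F_n(z)|\le q(\mathrm{dist}(x,z),s)+2q(2s,r_0).$$
Taking first $s$ and then $\mathrm{dist}(x,z)$ small shows that the $F_n$ share a modulus of continuity. A diagonal argument gives a subsequence and a continuous $F:\mathcal X\to\mathbb R^2$ with $\max_{V_n}|F_n-F|\to0$. In particular, $|F-f|\le2\eta$.

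*Step 3: the image has zero area.* Fix $x_0\notin N$ and put $s=\mathrm{dist}(x_0,N)/2$. Let $W$ be an open ball about $x_0$ whose radius $t'\le s$ satisfies $q(2t',s)\le1/2$. The set $F(W)$ is $\sigma$-compact, hence measurable.

Fix a small $\varepsilon>0$. For large $n$ in the subsequence, every point of $F(W)$ is at distance less than $\varepsilon$ from $F_n(W\cap V_n)$. Start the chain at a point of $W\cap V_n$. Then $M_i=F_n(Y_{i\wedge\tau})$ is a martingale with $|M_i-M_0|\le1$. By Lemma 3, each $z\in W\cap V_n$ is visited before time $\tau$ with probability at least $1/2$. Fubini's theorem gives
$$\tfrac12\operatorname{area}F(W)\le\mathbb E\operatorname{area}\Big(\bigcup_iB(M_i,\varepsilon)\Big).$$
The bound in Lemma 4 does not depend on $n$, so letting $\varepsilon\to0$ gives $\operatorname{area}F(W)=0$. Countably many such balls cover $\mathcal X\setminus N$, and $N$ is finite. Thus $F(\mathcal X)$ has zero area. ∎

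### B.8 Proof of Theorem 3

*Step 1: freeze the kernel.* Choose a closed ball $B$ in the interior of the cube with $\mathcal P_0(B)<\varepsilon/2$. Let $\mathcal P'$ be $\mathcal P_0$ conditioned on the complement of $B$, and put $\kappa=\kappa_{\mathcal P'}$. The set $A=[0,1]^d\setminus\operatorname{int}B$ is compact and connected.

Since $\kappa$ is peaked, a sufficiently small concentric closed ball $W\subset\operatorname{int}B$ satisfies
$$\kappa(x,x')>\kappa(x,a)\qquad\text{for all }x,x'\in W,\ a\in A.\tag{5}$$
The ball $W$ has dimension $d\ge2$. By Theorem 2, there are a probability measure $\alpha$ with finite support $T\subset W$ and a point $y\in W$ such that $K(\alpha,y)>m(\alpha,T)$. Let $Z$ be the set of maximizers of $K(\alpha,\cdot)$ on the cube. It misses $T$, and by (5) it misses $A$.

*Step 2: connect the first shape.* Fix $s\in T$, and let $z\in Z$ be nearest to $s$. The half-open segment $[s,z)$ misses $Z$. Join each point of $T$ to $A$ by a segment pointing directly away from $z$. Together with $A$, these segments form a compact connected set $\Gamma$ that omits $z$.

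We have $\kappa(z,z)>\max_\Gamma\kappa(z,\cdot)$. By continuity, some $w\in[s,z)$ satisfies $\kappa(w,z)>\max_\Gamma\kappa(w,\cdot)$. Put $\alpha'=(1-t)\alpha+t\delta_w$ and consider the inequality
$$K(\alpha',\cdot)<K(\alpha',z).$$
It holds on $\Gamma$ for every $t\in(0,1)$, since $z$ maximizes $K(\alpha,\cdot)$. It holds on $[s,w]$ for small $t$, since that compact segment misses $Z$. Fix such a $t$.

Let $S_1$ and $S_2$ be the closed $r$-neighborhoods, in the cube, of $\Gamma\cup[s,w]$ and of $z$. For small $r$,
$$m(\alpha',S_1)<\min_{y\in S_2}K(\alpha',y).\tag{6}$$
These sets are disjoint and connected, each is the closure of its interior, and $\alpha'\in\mathrm{Pr}(S_1)$.

*Step 3: release the kernel.* Put $\mathcal P=(1-\beta)\mathcal P'+\beta\,\mathrm{Unif}(S_1\cup S_2)$. Since $\operatorname{supp}\mathcal P'\subseteq A\subseteq S_1$, the support of $\mathcal P$ is $S_1\cup S_2$. For small $\beta>0$, $\mathcal P$ is within $\varepsilon$ of $\mathcal P_0$, and continuity of the rule preserves (6) for $\kappa_{\mathcal P}$. Lemma 2(b) completes the proof. ∎

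### B.9 Proof of Proposition 2

For fixed $x$, the nearest sampled point is almost surely unique, and it is then also nearest to all points close to $x$. Dominated convergence shows that $\kappa_{\mathcal P}$ is continuous. Coupling the samples gives $\|\kappa_{\mathcal P}-\kappa_{\mathcal P'}\|_\infty\le\psi\,\mathrm{TV}(\mathcal P,\mathcal P')$.

Clearly $\kappa_{\mathcal P}(x,x)=1$. Let $y\ne x$. The map $a\mapsto(|a-x|^2,|a-y|^2)$ has rank two off the line through $x$ and $y$, so it sends $\mathcal P$ to a measure with a density. The image of $\operatorname{supp}\mathcal P$ therefore has positive area. By Fubini's theorem, it meets some line of slope $-1$ in two distinct points.

This gives $a,a'\in\operatorname{supp}\mathcal P$ with $|a-x|<|a'-x|$ and $|a-y|>|a'-y|$. With positive probability, one sampled point falls near $a$ and all the others fall near $a'$. Then $x$ and $y$ have different nearest neighbors, so $\kappa_{\mathcal P}(x,y)<1$. ∎

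### B.10 Proof of Theorem 4

For $\alpha\in\mathrm{Pr}(S_j)$ and $l\ne j$, translation invariance gives $m(\alpha,S_l)\le\rho(\Delta)\,m(\alpha,S_j)$. If $(k-1)\rho(\Delta)<1$, Lemma 2(a) applies. Its conclusion implies recoverability because $\kappa\ge0$.

If $(k-1)\rho(\Delta)>1$, choose $\alpha$ with compact support $T\subseteq\{|x|\ge\Delta\}$ such that
$$2\gamma:=(k-1)K(\alpha,0)-m(\alpha,T)>0.$$
Choose points $a_2,\dots,a_k$, and put $S_l=\{a_l\}$ and $S_1=\bigcup_l(T+a_l)$. Let $\alpha_l$ be the translate of $\alpha$ by $a_l$. If the $a_l$ are far enough apart, the shapes are $\Delta$-separated and $\sum_lK(\alpha_l,y)\le m(\alpha,T)+\gamma$ on $S_1$. Every $\nu_1\in\mathrm{Pr}(S_1)$ then satisfies
$$\sum_{l=2}^k\int\big[\kappa(x,a_l)-K(x,\nu_1)\big]\alpha_l(dx)\ge\gamma.$$
So one of the integrands is at least $\gamma/(k-1)$ at some point of $S_1$. ∎

### B.11 Proof of Theorem 5

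Scale so that $\sigma=1$, and put $u=\Delta^2$ and $H(v)=\ln(k-1)+v/2-L(v)$. The function $H$ is strictly concave, with $H(0)\ge0$, $H'(0)=1/2$ and $H(v)\to-\infty$. Hence it has a unique positive zero $u_\star$, and $H>0$ on $(0,u_\star)$.

(a) Let $\alpha$ be uniform on the sphere of radius $\Delta$. Then $K(\alpha,0)=e^{-u/2}$, while $K(\alpha,\cdot)=e^{-u+L(u)}$ on the sphere. So $(k-1)\rho(\Delta)\ge e^{H(u)}>1$, and Theorem 4 applies.

(b) Take any $\alpha$ in the definition of $\rho$, and write $m=m(\alpha,\operatorname{supp}\alpha)$. For $v\in\{u,u+1,\dots\}$, let $\alpha_v$ be the restriction of $\alpha$ to the shell $v\le|x|^2<v+1$. Let $w_v$ be its mass, and let $\bar\alpha_v$ be its average over the orthogonal group. The Gaussian energy is convex and orthogonally invariant, so
$$m\,w_v\ge K(\alpha_v,\alpha_v)\ge K(\bar\alpha_v,\bar\alpha_v)=\iint e^{-(|x|^2+|y|^2)/2+L(|x||y|)}\,d\alpha_v\,d\alpha_v\ge w_v^2\,e^{-v-1+L(v)}.$$
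The last step uses that $L$ increases on $[0,\infty)$. Since $K(\alpha,0)\le\sum_vw_ve^{-v/2}$, we obtain
$$(k-1)\rho(\Delta)\le e\sum_{i\ge0}e^{H(u+i)}.\tag{7}$$

It remains to bound the slope of $H$. The function $\Phi=e^L$ equals $\Gamma(d/2)(2/v)^{d/2-1}I_{d/2-1}(v)$. By [21], it satisfies
$$\Phi''+\frac{d-1}{v}\Phi'=\Phi,\qquad\Phi(v)=\prod_n\big(1+v^2/j_n^2\big),$$
where the $j_n$ are the positive zeros of $J_{d/2-1}$.

The product shows that $L'(v)/v=\sum_n2/(j_n^2+v^2)$ decreases from $L''(0)=1/d$. Thus $L''\le L'/v$ and $L(v)\le v^2/2d$. The second inequality gives $u_\star\ge d$. For $v\ge d$, the differential equation gives
$$1=L''+(L')^2+\frac{d-1}{v}L'\le(L')^2+L'.$$
Hence $L'\ge(\sqrt5-1)/2$, and $H'\le-0.118$ on $[u_\star,\infty)$. For $u\ge u_\star+28$, (7) becomes
$$(k-1)\rho(\Delta)\le\frac{e^{1-0.118\cdot28}}{1-e^{-0.118}}<1,$$
and Theorem 4 applies.

(c) For fixed $d$, we have $L(v)=v-\frac{d-1}2\ln v+O_d(1)$ as $v\to\infty$, which gives the first formula.

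For $d\ge2$, $\theta_1$ has density proportional to $(1-s^2)^{(d-3)/2}$. Laplace's method gives, for $t>0$,
$$\frac{L(td)}d\longrightarrow\max_{|s|<1}\Big[ts+\tfrac12\ln(1-s^2)\Big]\qquad(d\to\infty),$$
and the maximizer satisfies $t=s/(1-s^2)$. The limit is strictly convex in $t$, vanishes at $t=0$, and has slope $s$ increasing from $0$ to $1$. It therefore crosses $t/2$ at exactly one positive $t$, and $u_\star/d$ converges to this crossing. Substituting $t=s/(1-s^2)$ gives the stated equation. ∎

## Appendix C: Limitations and Future Work

As in [1], each core is a subset of its own cluster, and contaminated cores are not covered. The positive results show that good cores exist. They do not show that KBC, IDKC or psKC finds them.

In Theorem 3, the mislabeled fraction is not bounded below uniformly over kernels. For a data-dependent rule, the second cluster may also have small mass. The theorem does not apply to rules that shrink the bandwidth with the smallest gap, since that gap is discontinuous in total variation. Proposition 2 concerns the population Voronoi kernel with fixed $\psi$, and it leaves open the case where $\psi$ grows with the sample size.

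The constant 28 in Theorem 5 is not optimized. We do not know whether it can be replaced by an arbitrarily small positive number.
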